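\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lorenz Attractors and Robust Chaos in the Adam Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Adam optimizer can fail to converge in batch mode even on strongly convex objective functions. The known obstructions are limit cycles of short period, but simulations also show irregular motion resembling the Lorenz system. We prove that a Lorenz attractor is really present and that it can attract every run. For every strongly convex objective function with bounded Hessian and a generic minimum, in any dimension, there is an open set of hyperparameters for which Adam with bias correction eventually follows the flow on a Lorenz attractor, whatever the initial state. The limiting dynamics has positive topological entropy. In dimension one, already for $f(w)=\frac12w^2$, every run has a positive Lyapunov exponent, and for almost every initial state the run approaches no cycle of any period. The proof combines a rescaling to the Shimizu--Morioka system with a global energy estimate, which shows that the bias correction steers all runs into the attractor.
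\end{abstract}

\section{Introduction}

Adam \cite{KB} is a standard training algorithm for neural networks, yet its long-term behaviour is poorly understood even with exact gradients. Bock and Wei{\ss} \cite{BWlocal} proved local convergence to a nondegenerate minimum under the condition
\begin{equation}\label{eq:bound}
\alpha c\,(1-\beta_1)/\sqrt\eps<2(1+\beta_1),
\end{equation}
where $c$ is the largest eigenvalue of the Hessian. Full-batch training is observed to run at the edge of the corresponding stability region of the preconditioned Hessian \cite{Cohen}. So it matters what Adam does once stability is lost.

Cycles of period 2 on scalar quadratic functions were found by da Silva and Gazeau \cite{dSG} for $\beta_1=0$, and by Bock and Wei{\ss} \cite{BW} for general $\beta_1$. The latter ask about longer cycles, which their computer algebra cannot reach. They also report an experiment with a chaotic orbit whose shape recalls the Lorenz system. Oscillations and spikes are described in \cite{MWE}. Fong and Yang \cite{FY} prove that Adam is driven towards the stability boundary on rank-one quadratics, and they construct 4-cycles. For RMSProp, Loh et al.\ \cite{LMTX} prove the existence of trapping regions and stable 2-cycles, and find chaotic attractors numerically. Chaos has been proved for gradient descent on multiscale objectives \cite{KT}. We know of no proof that Adam has a chaotic attractor.

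We give such a proof, and our result is global. Let $f$ be strongly convex with bounded Hessian and a generic minimum. For an open set of hyperparameters that violate (\ref{eq:bound}) slightly, \emph{every} run of Adam ends up, after an explicit rescaling, as an approximate solution on the Lorenz attractor of the Shimizu--Morioka system \cite{SM}. For scalar $f$, every run has a positive Lyapunov exponent and all limit cycles of all periods are unstable. Hence the chaos is not interrupted by periodic windows, and it cannot be avoided by a good choice of the initial weight. Theorem~\ref{thm:main} is the precise statement.

The local part of the argument follows an established route. The Shimizu--Morioka system is a normal form for fixed points with multipliers $(-1,-1,1)$, see \cite{SST,GOST}. Its Lorenz attractor was established with computer assistance in \cite{CTZ}, and the persistence of such attractors for maps goes back to \cite{TS}. Our contributions are the identification of this structure in Adam and the global convergence to it. A normal form only describes a shrinking neighbourhood of the minimum, so the second point requires different methods.

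Section 2 fixes the setting and lists the steps of the proof. Section 3 carries them out and ends with the main theorem. Section 4 draws consequences, and Section 5 discusses what remains open.

{\em Notation:} Squares, roots and quotients of vectors are taken component-wise, as is the addition of a scalar. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\top$ for the transpose and $\preceq$ for the order of symmetric matrices. Null sets refer to Lebesgue measure.

\section{Outline of the Proof}

\subsection{Definition of the Algorithm}

We use the variant of Adam studied in \cite{BW}, with bias correction and with $\eps>0$ under the square root:
\begin{equation}\label{eq:adam}
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)\nabla f(w_t),\\
v_{t+1}&=\beta_2v_t+(1-\beta_2)(\nabla f(w_t))^2,\\
w_{t+1}&=w_t-\alpha\, b_{t+1}\frac{m_{t+1}}{\sqrt{v_{t+1}+\eps}},\qquad
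b_t=\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t}.
\end{aligned}
\end{equation}
The state is $s_t=(m_t,v_t,w_t)$. A \emph{run} is a solution with arbitrary $s_0\in\R^n\times[0,\infty)^n\times\R^n$. This includes the usual choice $m_0=v_0=0$. The map without bias correction is denoted by $\bar T$. We make the following assumption.
\begin{itemize}
\item[(A)] $f\in C^2(\R^n,\R)$ and $lI\preceq\nabla^2f\preceq LI$ with $l>0$. At the minimum $w_\star$, the largest eigenvalue $c$ of the Hessian is simple, and its unit eigenvector $e$ has no zero entry.
\end{itemize}
The second condition, which also appears in \cite{LMTX}, holds for an open and dense set of Hessians. It is automatic for $n=1$.

Hyperparameters that violate (\ref{eq:bound}) strictly are described by unique numbers $h,a,\lambda>0$ with
\begin{equation}\label{eq:par}
\frac{\alpha c(1-\beta_1)}{\sqrt\eps}=2(1+\beta_1)+h^2,\qquad \beta_1=1-\lambda h,\qquad \beta_2=1-ah .
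\end{equation}
With $\sigma=(2a\sum_ie_i^4)^{-1/2}$ we define $\xi_t=(x_t,y_t,z_t)\in\R^3$ by
\begin{equation}\label{eq:xi}
\begin{gathered}
x_t=\frac{(-1)^tc}{\sigma h\sqrt\eps}\,e^\top(w_t-w_\star),\qquad
z_t=\frac{2}{h^2\eps}\sum_ie_i^2v_{t,i},\\
y_t=\frac{2(-1)^t}{\sigma h^2\sqrt\eps}\,e^\top\Big(\frac{1+\beta_1}{1-\beta_1}m_t+c(w_t-w_\star)\Big).
\end{gathered}
\end{equation}
Thus $x_t$ is the signed amplitude of the period-2 oscillation of the weights.

\subsection{The Shimizu--Morioka System}

We will show that $\xi_t$ moves like an Euler scheme with step size $h$ for
\begin{equation}\label{eq:SM}
\dot x=y,\qquad \dot y=(1-z)x-\lambda y,\qquad \dot z=-az+x^2 .
\end{equation}
The only result on this system that we need is the following.

\begin{theorem}[Capi\'nski, Turaev, Zgliczy\'nski \cite{CTZ}]\label{thm:CTZ}
There are parameters $a_\star>0$ and $\lambda_\star>\frac32a_\star$ for which the flow $\phi_\tau$ of (\ref{eq:SM}) has a compact invariant set $\Lambda\ni0$ with these properties.
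\begin{itemize}
\item[(L1)] $\Lambda$ is the maximal attractor of a bounded trapping region. In particular it is Lyapunov stable and attracts a neighbourhood uniformly.
\item[(L2)] On $\Lambda$ there is a continuous invariant splitting $\R^3=E^c\oplus E^s$ with $\dim E^c=2$ such that, uniformly as $\tau\to\infty$,
\[
\|D\phi_\tau|_{E^s}\|\,\|(D\phi_\tau|_{E^c})^{-1}\|\to0,\qquad |\det D\phi_\tau|_{E^c}|\to\infty .
\]
\item[(L3)] $\Lambda$ contains a compact invariant hyperbolic set $\Lambda_0$ that has no equilibria and has positive topological entropy.
\end{itemize}
\end{theorem}

This is \cite[Theorem 3]{CTZ}, with the definitions of Sections 1.1 and 1.2 and item (3) of Theorem 1 of that paper. The parameters arise by unfolding a homoclinic loop at $\lambda/a=1.7243\ldots$ \cite[Theorem 5]{CTZ} and can be taken arbitrarily close to it, which gives $\lambda_\star>\frac32a_\star$. We fix such parameters, write $X$ for the vector field, and call $\Lambda$ the Lorenz attractor.

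\subsection{Steps of the Proof}

\begin{enumerate}
\item For quadratic $f$ we write Adam near the minimum as a perturbed Euler scheme for (\ref{eq:SM}).
\item Two exact identities show that every run on a quadratic function comes close to $\xi=0$. This is the main step, and it uses $\lambda_\star>\frac32a_\star$.
\item We extend this to all $f$ satisfying (A), for small $\eps$.
\item A run that comes close to $\xi=0$ stays near $\Lambda$ forever, and almost no run converges.
\item We shadow the orbits of $\Lambda_0$ to obtain positive entropy.
\item For $n=1$ we show that areas expand along every run.
\end{enumerate}

In the proof we replace $(m,v,w)$ by $(m/\sqrt\eps,\ v/\eps,\ c(w-w_\star)/\sqrt\eps)$. This turns (\ref{eq:adam}) into Adam with $1$ in place of $\eps$, learning rate $\alpha c/\sqrt\eps$, and objective function
\[
f_\eps(w)=\frac c\eps\big(f(w_\star+\sqrt\eps\,w/c)-f(w_\star)\big).
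\]
The Hessian of $f_\eps$ lies between $(l/c)I$ and $(L/c)I$. As $\eps\to0$, $f_\eps$ converges in $C^2$ on compact sets to $f_0(w)=\frac12w^\top Cw$, where $C=\nabla^2f(w_\star)/c$. Note that $0\prec C\preceq I$ and $Ce=e$. If $f$ is quadratic, then $f_\eps=f_0$ for all $\eps$.

To be able to restart a run, we admit an \emph{offset} $j\in\N_0\cup\{\infty\}$. This means that $b_t$ is replaced by $b_{t+j}$, with $b_\infty=1$ and $\beta_2^\infty=0$. We put
\[
\gamma_t=b_{t+j}^{-2}-1,\qquad g_t=\gamma_{t+1}/h^2,\qquad r_t=\sum_iv_{t,i}+\beta_2^{t+j}.
\]
The quantity $r_t$ combines the second moments with the remaining bias correction. It satisfies
\begin{equation}\label{eq:r}
r_{t+1}=\beta_2r_t+ah\,|\nabla f_\eps(w_t)|^2 .
\end{equation}

The parameters range over
\[
\mathcal P(h_0)=\{(h,a,\lambda):\ 0<h<h_0,\ |a-a_\star|<h_0,\ |\lambda-\lambda_\star|<h_0\},
\]
where $h_0$ is decreased finitely many times. In particular $\beta_1<\beta_2$, so $|\gamma_t|\le2\beta_2^{t+j}$ whenever $\beta_2^{t+j}\le\frac12$. The letter $M$ denotes positive constants that may change from line to line. Unless we say otherwise, these constants and the symbols $O(\cdot)$ and $o(\cdot)$, for $h\to0$, are uniform in the parameters, the run and the offset.

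\section{Existence of a Globally Attracting Lorenz Attractor in Adam}

\subsubsection*{Step 1: Rescaling.}
In Steps 1 and 2 the objective function is $f_0$. Define
\begin{gather*}
u_t=\frac{1+\beta_1}{1-\beta_1}m_t+Cw_t,\qquad \kappa=\frac{2(1+\beta_1)}{2(1+\beta_1)+h^2},\\
S_t=\kappa\diag\sqrt{(1+\gamma_t)(1+v_t)}-C .
\end{gather*}
A scalar version of $u_t$ is used in \cite{FY}. The first line of (\ref{eq:adam}) reads $\frac{1+\beta_1}{1-\beta_1}m_{t+1}=\beta_1u_t+Cw_t$, so the third line becomes
\begin{equation}\label{eq:w}
(S_{t+1}+C)(w_{t+1}-w_t)=-2(\beta_1u_t+Cw_t).
\end{equation}
Together they give the symmetric form
\begin{equation}\label{eq:sym}
\begin{aligned}
u_{t+1}-\beta_1u_t&=C(w_{t+1}+w_t),\\
u_{t+1}+\beta_1u_t&=-S_{t+1}(w_{t+1}-w_t).
\end{aligned}
\end{equation}
We complete (\ref{eq:xi}) to coordinates $\Xi=(x,y,V,\eta)$ of the whole state, where $\eta=(\omega,\nu)$ and $\omega,\nu\perp e$, by
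\[
w_t=(-1)^th(\sigma x_te+\omega_t),\quad u_t=(-1)^th(\tfrac12\sigma hy_te+\nu_t),\quad v_t=h^2V_t .
\]
For $n=1$ there is no $\eta$. Since $V\ge0$, $z=2\sum e_i^2V_i$ and all $e_i\neq0$, we have
\begin{equation}\label{eq:Xi}
|\Xi|\le M(|\xi|+|\eta|).
\end{equation}

\begin{lemma}\label{lem:euler}
Let $\Xi_t$ and $g_t$ range over bounded sets, and let $h_0$ be small. There is a norm $|\cdot|_*$, uniformly equivalent to $|\cdot|$, such that the following hold.
\begin{itemize}
\item[(i)] $\xi_{t+1}=\xi_t+hX(\xi_t)+h\,O(h_0+|g_t|+|\eta_t|)$. For $n=1$ this estimate holds in $C^1$ with respect to $\xi_t$.
\item[(ii)] $|\eta_{t+1}|_*\le\sqrt{\beta_1}\,|\eta_t|_*+Mh^2$.
\item[(iii)] $\partial\Xi_{t+1}/\partial\Xi_t=A_h+h\,O(h+|g_t|+|\Xi_t|)$. In a norm uniformly equivalent to $|\cdot|$, the constant matrix $A_h$ expands an invariant line by at least $1+h/M$ and contracts its invariant orthogonal complement by at most $1-h/M$.
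\item[(iv)] $Y_t=|x_t|+|y_t|+|\eta_t|_*$ satisfies $Y_{t+1}\le(1+Mh)Y_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $(S_{t+1}+C)^{-1}=I+h^2H$. The matrix $H$ is diagonal, with entries
\[
\frac{\kappa^{-1}(1+h^2g_t)^{-1/2}(1+h^2V_{t+1,i})^{-1/2}-1}{h^2}=\frac14-\frac{g_t+V_{t+1,i}}2+O(h).
\]
They are smooth in all variables, also at $h=0$. We drop the index $t$, mark time $t+1$ by a prime, and put $F=H[\sigma(x+\frac12\beta_1hy)e+\beta_1\nu+C\omega]$. Then (\ref{eq:adam}), (\ref{eq:w}) and (\ref{eq:sym}) give exactly
\begin{align*}
x'&=x+\beta_1hy+2h^2e^\top F/\sigma, & \omega'&=(2C-I)\omega+2\beta_1\nu+2h^2(F-ee^\top F),\\
y'&=\beta_1y+4h\,e^\top F/\sigma, & \nu'&=-\beta_1\nu+C(\omega'-\omega),\\
V'&=\beta_2V+ah(\sigma xe+C\omega)^2.
\end{align*}
We have $4e^\top F/\sigma=(1-z)x+O(h+|g|+|\eta|)$. By the choice of $\sigma$ we also have $z'=\beta_2z+hx^2+O(h|\eta|)$. This proves (i), and the $C^1$ version follows from smoothness.

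Omit the terms with $F$ from the equations for $\eta$. What remains splits into $2\times2$ blocks, one for each eigenvalue $c_k\in(0,1)$ of $C$ on $e^\perp$. Such a block has determinant $\beta_1$ and trace $(1+\beta_1)(2c_k-1)$. For small $h$ its eigenvalues have modulus $\sqrt{\beta_1}$ and stay away from the real axis. So in a suitable norm $|\cdot|_*$ this linear map is $\sqrt{\beta_1}$ times an isometry. Since $|F|\le MY$, we obtain (ii) and (iv).

For (iii), let $A_h$ act by this linear map on $\eta$, by $\beta_2I$ on $V$, and by $I+h\left(\begin{smallmatrix}0&1\\1&-\lambda\end{smallmatrix}\right)$ on $(x,y)$. The symmetric $2\times 2$ matrix in the last expression has determinant $-1$, which gives the stated expansion and contraction. The estimate follows by differentiation, using $H=\frac14I+O(h+|g|+|V|)$ and $e^\top(\beta_1\nu+C\omega)=0$.\qed
\end{proof}

\subsubsection*{Step 2: Every run comes close to the minimum.}
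While $r_t\gg h^2$, the matrix $S_t$ is positive definite and (\ref{eq:sym}) is a damped oscillator. We will show that its energy decays at a rate of almost $(\lambda-a/2)h$ per step, whereas $r_t$ decays at a rate of at most about $ah$. Since $\lambda>\frac32a$, the oscillation has died out by the time the minimum becomes unstable.

Fix numbers $a_\star<a_1<a_2$ with $\lambda_\star-a_2/2>a_1$, and put $\rho=1-a_2h$.

\begin{lemma}\label{lem:S}
There are $\tau_0,c_0>0$ such that the following holds for every sufficiently large constant $Z$ and small $h_0$. If $t\ge t_0:=\lceil\tau_0/h\rceil$ and $r_t\ge Zh^2$, then
\[
S_t\succeq c_0\min(r_t,1)\,I,\qquad S_{t+1}\succeq\rho S_t,\qquad S_t\preceq I-C+Mr_tI .
\]
\end{lemma}

\begin{proof}
Put $\rho_1=1-a_1h$. For finite $j$ we have $\gamma_t=\beta_2^{t+j}\psi(t+j)$, where
\[
\psi(k)=\frac{1-(\beta_1/\beta_2)^k(2-\beta_1^k)}{1-\beta_2^k}.
\]
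The three geometric sequences in $\psi$ have ratios between $1-Mh$ and $1-h/M$. Therefore $|\psi(k)-1|$ and $|\psi(k+1)-\psi(k)|/h$ are arbitrarily small for $kh\ge\tau_0$ if $\tau_0$ is large. As $a_1-a\ge1/M$, we can arrange that for $t\ge t_0$
\[
\tfrac12\beta_2^{t+j}\le\gamma_t\le2\beta_2^{t+j},\qquad \gamma_{t+1}\ge\rho_1\gamma_t,\qquad\beta_2(1+\gamma_{t+1})\ge\rho_1(1+\gamma_t).
\]
For $j=\infty$ these inequalities are trivial.

Consequently $q_{t,i}=\gamma_t+(1+\gamma_t)v_{t,i}\ge0$ satisfies $q_{t+1,i}\ge\rho_1q_{t,i}$, and $r_t/(2n)\le\max_iq_{t,i}\le Mr_t$. Write
\[
S_t=S_t^+-(1-\kappa)I,\qquad S_t^+=I-C+\kappa\diag\big(\sqrt{1+q_t}-1\big).
\]
The upper bound for $S_t$ is now clear. The function $\sqrt{1+q}-1$ is increasing and concave and vanishes at $0$, so $S_{t+1}^+\succeq\rho_1S_t^+$.

The kernel of $I-C$ is spanned by $e$, which has no zero entry. So $I-C$ becomes positive definite when any one diagonal entry is increased. This gives $S_t^+\succeq2c_0\min(r_t,1)I$ for some $c_0>0$. Since $1-\kappa\le h^2$, and $Zh^2\le1$ for small $h_0$, we get $(1-\kappa)I\preceq S_t^+/(2c_0Z)$. For large $Z$ this proves the lower bound for $S_t$, and also
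\[
S_{t+1}-\rho S_t\succeq h\big[(a_2-a_1)S_t^+-a_2(1-\kappa)I\big]\succeq0 .
\]
\qed
\end{proof}

At the times covered by Lemma~\ref{lem:S} we define
\[
P_t=w_t^\top Cw_t,\quad Q_t=u_t^\top S_t^{-1}u_t,\quad E_t=P_t+Q_t,\quad R_t=w_t^\top(I-CS_t^{-1})u_t .
\]
Let $\hat Q_t$ and $\hat R_t$ be the same expressions with $(u_t,S_t)$ replaced by $(\beta_1u_t,S_{t+1})$. Then we have an energy identity and a virial identity:
\begin{equation}\label{eq:id}
E_{t+1}=P_t+\hat Q_t,\qquad R_{t+1}-\hat R_t=P_{t+1}+P_t-Q_{t+1}-\hat Q_t .
\end{equation}
To check them, put $w_\pm=w_{t+1}\pm w_t$, $u_\pm=u_{t+1}\pm\beta_1u_t$ and $S=S_{t+1}$. By (\ref{eq:sym}), $u_-=Cw_+$ and $u_+=-Sw_-$. The first identity is $w_-^\top Cw_++u_+^\top S^{-1}u_-=0$. For the second we compute
\begin{align*}
2(R_{t+1}-\hat R_t)&=w_+^\top(I-CS^{-1})u_-+w_-^\top(I-CS^{-1})u_+\\
&=w_+^\top Cw_++w_-^\top Cw_--u_-^\top S^{-1}u_--u_+^\top S^{-1}u_+
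\end{align*}
and apply the parallelogram law.

Put $D_t=S_t^{-1}-\rho S_{t+1}^{-1}\succeq0$, $d_t=u_t^\top D_tu_t$ and $\theta=\beta_1^2/\rho$. Then $\hat Q_t=\theta(Q_t-d_t)$ and $1-\theta=(2\lambda-a_2)h+O(h^2)$. Hence
\begin{equation}\label{eq:E}
E_{t+1}=E_t-(1-\theta)Q_t-\theta d_t,\qquad 2a_1h\le1-\theta\le Mh .
\end{equation}

\begin{lemma}\label{lem:capture}
Let $\delta'>0$ and let $h_0$ be small. Every run on $f_0$ with $r_0\ge1$, with any offset, has a time $t$ at which
\begin{equation}\label{eq:capture}
|\xi_t|<\delta',\qquad|\eta_t|<\delta',\qquad\beta_2^{t+j}<\delta'h^2 .
\end{equation}
\end{lemma}

For the actual algorithm we have $j=0$, so $r_0\ge1$ holds for every initial state. This is where the bias correction enters.

\begin{proof}
\emph{A bound independent of the initial state.}
Let $r_*=\exp(-a_1(\tau_0+3))$ and $N_1=\lceil1/h\rceil$. By (\ref{eq:r}) we have $r_t\ge\beta_2^t>r_*$ for $t\le t_0+N_1$.

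Suppose that $r_t>r_*$ for all $t$. By (\ref{eq:E}), $w_t$ is bounded and $Q_t\to0$. Then $v_t$ and $S_t$ are bounded, so $u_t\to0$. Since $S_t\succeq c_0r_*I$, equation (\ref{eq:sym}) gives $w_{t+1}\pm w_t\to0$. Thus $w_t\to0$ and $r_t\to0$, a contradiction. So there is a first time $t_1>t_0+N_1$ with $r_{t_1}\le r_*$, and $r_{t_1}\ge r_*/2$.

By (\ref{eq:r}),
\[
r_*\ge ah\,\beta_2^{N_1}\sum_{t=t_1-N_1}^{t_1-1}|Cw_t|^2 .
\]
Hence some $t$ with $t_1-N_1<t<t_1$ has $|w_{t-1}|+|w_t|\le M$. At that time $r_*<r_t\le r_*\beta_2^{-N_1}\le M$, so $S_t$ and $S_t^{-1}$ are bounded. By (\ref{eq:sym}), $2u_t=C(w_t+w_{t-1})-S_t(w_t-w_{t-1})$ is bounded too. Therefore $E_{t_1}\le E_t\le M$.

\emph{Decay of the energy.}
For $t\ge t_1$ put $\hat r_t=r_{t_1}\beta_2^{t-t_1}\le\min(r_t,1)$. Let $t_2$ be the last time with $\hat r_t\ge Zh^2$. For $t_1\le t\le t_2$, Lemma~\ref{lem:S}, (\ref{eq:E}) and (\ref{eq:r}) give
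\[
E_t\le M,\qquad r_t\le M,\qquad\|S_t\|\le M,\qquad\|S_t^{-1}\|\le M/\hat r_t ,
\]
with $M$ independent of $Z$. In particular both terms of $R_t$ are bounded by $M\hat r_t^{-1/2}E_t$. As is usual for damped oscillators, we add a cross term to the energy:
\[
G_t=R_t-P_t+Q_t,\qquad W_t=E_t-\tfrac14(1-\theta)G_t .
\]
We now fix $Z$ so large that
\begin{equation}\label{eq:W}
|W_t-E_t|\le Mh\,\hat r_t^{-1/2}E_t\le\tfrac12E_t .
\end{equation}
From (\ref{eq:id}) and $\hat Q_t\le Q_t$ we get $G_{t+1}-G_t\ge2(P_t-Q_t)-|\hat R_t-R_t|$. Together with (\ref{eq:E}) this yields
\[
W_{t+1}-W_t\le-\tfrac12(1-\theta)E_t-\theta d_t+Mh\,|\hat R_t-R_t| .
\]
Furthermore
\[
\hat R_t-R_t=(\beta_1-1)w_t^\top u_t-\Big(\frac{\beta_1}\rho-1\Big)w_t^\top CS_t^{-1}u_t+\frac{\beta_1}\rho\,w_t^\top CD_tu_t .
\]
The Cauchy--Schwarz inequality for $D_t\succeq0$ gives
\[
|\hat R_t-R_t|\le Mh\,\hat r_t^{-1/2}E_t+M\sqrt{d_tE_t\tr D_t}.
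\]
We absorb the square root into $-\theta d_t$ by Young's inequality and use (\ref{eq:W}). The result is
\[
W_{t+1}\le\big(1-a_1h+Mh^2(\hat r_t^{-1/2}+\tr D_t)\big)W_t,\qquad t_1\le t<t_2 .
\]
The error terms have a bounded sum. Indeed, $\hat r_t$ is geometric with $\hat r_{t_2}\ge Zh^2$, so $\sum\hat r_t^{-1/2}\le Mh^{-2}$. The traces telescope:
\[
\sum_{t=t_1}^{t_2-1}\tr D_t\le\tr S_{t_1}^{-1}+a_2h\sum_{t=t_1+1}^{t_2}\tr S_t^{-1}\le M+Mh\sum_{t=t_1+1}^{t_2}\hat r_t^{-1}\le Mh^{-2}.
\]
Since $a_1-a\ge1/M$, we conclude that
\begin{equation}\label{eq:decay}
E_t\le M\exp(-a_1h(t-t_1))\le M\hat r_t\exp(-h(t-t_1)/M),\qquad t_1\le t\le t_2 .
\end{equation}

\emph{Arrival.}
Inserting (\ref{eq:decay}) into (\ref{eq:r}) and summing gives $r_{t_2}\le M\hat r_{t_2}\le Mh^2$. Since $h(t_2-t_1)\to\infty$ as $h\to0$, (\ref{eq:decay}) also gives $E_{t_2}=o(h^2)$. At time $t_2$ we therefore have $|w|+|u|=o(h)$. Moreover $e^\top Se\le Mh^2$ by Lemma~\ref{lem:S}, so $(e^\top u)^2\le(e^\top Se)\,Q=o(h^4)$. Together these estimates say that $Y_{t_2}=o(1)$.

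As long as $Y_t\le1$, we have $r_{t+1}\le\beta_2r_t+Mh^3Y_t^2$. So $r_t/h^2$, $V_t$ and $g_t$ stay bounded, and Lemma~\ref{lem:euler}(iv) applies. For any fixed $\tau$, after $\lceil\tau/h\rceil$ further steps we thus have $Y_t=o(1)$ and $r_t/h^2\le M\exp(-a\tau)+o(1)$. Choosing first $\tau$ large and then $h_0$ small gives (\ref{eq:capture}).\qed
\end{proof}

\subsubsection*{Step 3: General objective functions.}
We combine compactness with an a priori bound. Related bounds can be found in \cite{DGJR,LMTX}.

\begin{lemma}\label{lem:general}
Let $\delta'$ and $h_0$ be as in Lemma~\ref{lem:capture}, and let $\mathcal P_0\subset\mathcal P(h_0)$ be compact. There is $\eps_0>0$ such that, for parameters in $\mathcal P_0$ and $\eps<\eps_0$, every run on $f_\eps$ with offset $0$ satisfies (\ref{eq:capture}) at some time.
\end{lemma}

\begin{proof}
In this proof $M$ may depend on $\mathcal P_0$, but not on $\eps$ or on the run. Let $p_t=\nabla f_\eps(w_t)$. In each component we have $v_{t+1}\ge(1-\beta_2)\beta_2^kp_{t-k}^2$ for $0\le k\le t$. As $\beta_1<\sqrt{\beta_2}$, this implies $|m_{t+1}|\le\beta_1^{t+1}|m_0|+M\sqrt{v_{t+1}}$ in each component. So $|w_{t+1}-w_t|\le M$ and $|p_{t+1}-p_t|\le M$ for large $t$.

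The moments are exponential averages of $p_t$ and $p_t^2$. Hence, for large $t$ and in each component,
\[
|m_{t+1}-p_t|\le M,\qquad(1-\beta_2)p_t^2\le v_{t+1}\le2p_t^2+M,\qquad \frac{p_tm_{t+1}}{\sqrt{1+v_{t+1}}}\ge\frac{|p_t|}M-M .
\]
The upper bound on the Hessian now gives $f_\eps(w_{t+1})\le f_\eps(w_t)-|p_t|/M+M$. The lower bound gives $f_\eps(w_t)\le M|p_t|^2$. So $f_\eps(w_t)$ drops by at least $1$ per step above a fixed level, and it never rises by more than $M$ in one step. Therefore $\limsup_t|s_t|\le M$.

We claim that every run has a time $k$ with $r_k\ge1$ and $|s_k|\le M$. This is clear if $r_t\ge1$ infinitely often. Otherwise let $k$ be the last such time, which exists because $r_0\ge1$. By (\ref{eq:r}), the inequalities $r_{k+1},r_{k+2}<1$ bound $v_k,v_{k+1},p_k$ and $p_{k+1}$, and hence $w_k$ and $w_{k+1}$. The third line of (\ref{eq:adam}) then bounds $m_{k+1}$, and the first line bounds $m_k$. This proves the claim. We restart the run at time $k$ with offset $k$, which changes only the signs of $x,y,\eta$.

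Consider all triples consisting of a parameter in $\mathcal P_0$, an offset in the compact space $\N_0\cup\{\infty\}$, and an initial state with $|s_0|\le M$ and $r_0\ge1$. They form a compact set. For $\eps=0$, each triple satisfies (\ref{eq:capture}) at some time $t$ by Lemma~\ref{lem:capture}. For this $t$, the strict inequalities (\ref{eq:capture}) persist for nearby triples and small $\eps$. A finite covering gives $\eps_0$.\qed
\end{proof}

Below we only use states with $\dist(\xi,\Lambda)\le1$ and $|\eta|\le1$, and times with $|g_t|\le1$. By (\ref{eq:Xi}) these states lie in a fixed ball. We decrease $\eps_0$ so that, on this ball, the maps $\Xi_t\mapsto\Xi_{t+1}$ for $f_\eps$ and $f_0$ differ by at most $h^2$ in $C^1$. Then Lemma~\ref{lem:euler}(i)--(iii) holds for $f_\eps$ as well. From now on the objective function is $f_\eps$ with $\eps<\eps_0$.

\subsubsection*{Step 4: Trapping and non-convergence.}

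\begin{lemma}\label{lem:trap}
For every $\delta\in(0,1)$ there is $\delta'>0$ such that the following holds for small $h_0$. If $\dist(\xi_{t'},\Lambda)<\delta'$, $|\eta_{t'}|<\delta'$ and $\beta_2^{t'+j}<\delta'h^2$, then for all $t\ge t'$
\begin{equation}\label{eq:trap}
\dist(\xi_t,\Lambda)\le\delta,\qquad|\xi_{t+1}-\xi_t-hX(\xi_t)|\le\delta h,
\end{equation}
and $|\eta_t|\le M(|\eta_{t'}|+h)\le\delta$.
\end{lemma}

\begin{proof}
By (L1) there are $\delta_1\in(0,\delta]$ and $\tau>0$ with the following property. Orbits of the flow that start within $\delta_1$ of $\Lambda$ stay within $\delta/2$ of it, and they are within $\delta_1/2$ of it from time $\tau$ on. By Gronwall's inequality there is $\delta_2\in(0,\delta]$ such that, for small $h$, an Euler scheme starting at such a point with errors at most $\delta_2h$ per step stays within $\delta_1/2$ of the flow for $\lceil\tau/h\rceil$ steps. Repeating this argument shows that the scheme never leaves the $\delta$-neighbourhood of $\Lambda$.

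As long as the run is in this neighbourhood and $|\eta_t|\le1$, Lemma~\ref{lem:euler}(ii) gives $|\eta_{t+1}|\le M(|\eta_{t'}|+h)$. Since $|g_t|\le2\delta'$, the error in Lemma~\ref{lem:euler}(i) is then at most $M(h_0+\delta')h$. For small $\delta'\le\delta_1$ and $h_0$ this is below $\delta_2h$, and the assertion follows by induction on $t$.\qed
\end{proof}

One step of Adam updates first $(m,v)$ for fixed $w$, and then $w$ for fixed $(m,v)$. It is therefore an injective $C^1$ map with Jacobian determinant $(\beta_1\beta_2)^n$. In particular, preimages of null sets are null sets.

\begin{lemma}\label{lem:null}
There is $\delta_0>0$ such that, for small $h_0$, the initial states whose runs satisfy $|\xi_t|\le\delta_0$ and $|\eta_t|\le\delta_0$ for all large $t$ form a null set.
\end{lemma}

\begin{proof}
Split vectors as $d=d^u+d^s$ according to Lemma~\ref{lem:euler}(iii). Write the rates as $1\pm c_1h$, and use the maximum of the adapted norms of the two parts. Let $t'$ be so large that $|g_t|\le h$ for $t\ge t'$.

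Consider two runs that satisfy both bounds for all $t\ge t'$. By (\ref{eq:Xi}) and the mean value theorem, their difference in the coordinates $\Xi$ obeys $d_{t+1}=(A_h+B_t)d_t$, where $B_t$ has norm at most $c_1h/2$ if $\delta_0$ and $h_0$ are small. The inequality $|d^s|\le|d^u|$ is then preserved, and under it $|d^u|$ grows by the factor $1+c_1h/2$ or more in each step. Since $d_t$ is bounded, the closed set of states at time $t'$ of such runs meets each line in the expanding direction at most once. By Fubini's theorem it is a null set. Now take preimages and the union over $t'$.\qed
\end{proof}

\subsubsection*{Step 5: Entropy.}

\begin{lemma}\label{lem:entropy}
There is $\chi>0$ such that, for every $\delta\in(0,1)$ and small $h_0$, the map $\bar T$ has topological entropy at least $\chi h$ on a compact forward invariant set. This set is the closure of a union of orbits that satisfy (\ref{eq:trap}).
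\end{lemma}

\begin{proof}
Let $\R X\oplus E^u\oplus E^s$ be the hyperbolic splitting on $\Lambda_0$. Fix $\Theta\ge1$ such that $D\phi_\Theta$ expands $E^u$ and contracts $E^s$ by a factor of at least $4$. By (L3) there are $\vartheta_1,\chi_1>0$ with the following property. For infinitely many $K$, the set $\Lambda_0$ contains at least $\exp(\chi_1K)$ points, any two of which have orbits that are $\vartheta_1$ apart at some time in $[0,K\Theta/2]$. We construct an orbit of $\bar T$ for each of these points.

Let $\vartheta<\delta'$ be a small constant, with $\delta'$ from Lemma~\ref{lem:trap}. The constants $M$ below do not depend on $\vartheta$. For $\pi\in\Lambda_0$ consider the segment of initial states
\[
\xi_0=\pi+d^u,\quad d^u\in E^u(\pi),\quad|d^u|\le\vartheta,\qquad\eta_0=0,\qquad V_{0,i}=z_0/2 .
\]
These states are admissible: on $\Lambda_0$ we have $z(\tau)=\int_0^\infty \exp(-a_\star\tau')\,x(\tau-\tau')^2d\tau'>0$. Put $N=\lceil\Theta/h\rceil$. Lemma~\ref{lem:trap} with $j=\infty$, Lemma~\ref{lem:euler}(i) and Gronwall's inequality give (\ref{eq:trap}) and, for small $h_0$,
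\[
|\xi_{(k+1)N}-\phi_\Theta(\xi_{kN})|\le Mh_0\le\vartheta^2 .
\]

Suppose that $\xi_{kN}=\pi_k+d_k^u+d_k^s$, where $\pi_k=\phi_{\tau_k}(\pi)$ and where $d_k^u\in E^u(\pi_k)$ and $d_k^s\in E^s(\pi_k)$ have length at most $\vartheta$. This holds for $k=0$ with $\tau_k=0$. The map
\[
(\tau,d^u,d^s)\mapsto\phi_\tau(\pi_k)+D\phi_\tau(\pi_k)(d^u+d^s)
\]
is a chart near $(\Theta,0,0)$, with uniform $C^2$ bounds for the map and its inverse. In this chart $\xi_{(k+1)N}$ has the coordinates $(\Theta,d_k^u,d_k^s)+O(\vartheta^2)$. They define $\tau_{k+1}$, $d_{k+1}^u$ and $d_{k+1}^s$ as continuous functions of the initial state, with
\[
\tau_{k+1}-\tau_k=\Theta+O(\vartheta^2),\qquad|d_{k+1}^s|\le\vartheta .
\]
If $|d_k^u|=\vartheta$, then $|d_{k+1}^u|>\vartheta$, and the orientation transported along the orbit is preserved. By the intermediate value theorem we obtain nested closed subsegments, on the $k$-th of which $d_k^u$ runs from $-\vartheta$ to $\vartheta$ without leaving this range. A common point of these subsegments has $|\xi_{kN}-\phi_{\tau_k}(\pi)|\le2\vartheta$ for all $k$.

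It remains to control the time shifts. Classify the points $\pi$ by the integers $\lfloor\tau_k/\vartheta\rfloor$, where $k\le K$ runs through the multiples of $\lceil1/\vartheta\rceil$. Each of these integers leaves at most $M$ choices for the next, so there are at most $M^{\vartheta K+1}$ classes. For small $\vartheta$, one class contains at least $\exp(\chi_1K/2)/M$ of our points.

Let $\pi\ne\tilde\pi$ be two of them. Then $|\tau_k-\tilde\tau_k|\le M\vartheta$ for all $k\le K$. Some $\tau_k$ with $k\le K$ lies within $2\Theta$ of a time at which their orbits are $\vartheta_1$ apart. For this $k$,
\[
|\xi_{kN}-\tilde\xi_{kN}|\ge\vartheta_1/M-M\vartheta\ge\vartheta .
\]
So the entropy on the closure of the union of the constructed orbits is at least $\chi_1/(2N)\ge\chi_1h/(4\Theta)$.\qed
\end{proof}

\subsubsection*{Step 6: Expansion of areas.}
For $n=1$ the point $\xi_t$ determines the whole state. The next lemma combines the cone argument of \cite{TS} with a volume estimate in the spirit of \cite{BR}.

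\begin{lemma}\label{lem:area}
Let $n=1$. There are $\Theta\ge1$ and $\delta_0>0$ such that the following holds for small $h_0$ and $N=\lceil\Theta/h\rceil$. Suppose $|g_t|\le h$ for $t\ge t'$. Let $\Omega$ be a compact set of values of $\xi_{t'}$ whose orbits stay within $\delta_0$ of $\Lambda$ and within $2\delta_0$ of each other for all $t\ge t'$. Then $\Omega$ is a null set, and on $\Omega$
\[
\|\partial\xi_{t'+kN}/\partial\xi_{t'}\|\ge2^{k/2}\qquad\text{for all }k .
\]
\end{lemma}

\begin{proof}
For $\pi\in\Lambda$ let $\mathcal K(\pi)$ be the cone of vectors $d^c+d^s\in E^c(\pi)\oplus E^s(\pi)$ with $|d^s|\le|d^c|$. On a plane in this cone, the projection onto $E^c$ along $E^s$ changes areas by a factor that is bounded above and below. By (L2) we can therefore fix $\Theta$ such that $D\phi_\Theta(\pi)$ maps $\mathcal K(\pi)$ into the cone $|d^s|\le\frac12|d^c|$ at $\phi_\Theta(\pi)$, and multiplies areas in all planes in $\mathcal K(\pi)$ by at least $4$. By compactness there is $\delta_3>0$ with the following property:
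\begin{itemize}
\item[$(*)$] If $\pi,\pi'\in\Lambda$, $|\pi'-\phi_\Theta(\pi)|\le\delta_3$ and $\|A-D\phi_\Theta(\pi)\|\le\delta_3$, then $A$ is invertible, maps $\mathcal K(\pi)$ into $\mathcal K(\pi')$, and at least doubles areas in all planes in $\mathcal K(\pi)$.
\end{itemize}

Let $\Phi_k$ be the map $\xi_{t'+kN}\mapsto\xi_{t'+(k+1)N}$. By Lemma~\ref{lem:euler}(i) and Gronwall's inequality, it is $O(h_0)$-close to $\phi_\Theta$ in $C^1$ on a fixed neighbourhood of $\Lambda$. Take one orbit from $\Omega$, and choose $\pi_k\in\Lambda$ within $\delta_0$ of its position at time $t'+kN$. At that time all orbits from $\Omega$ lie in the ball of radius $3\delta_0$ around $\pi_k$. If $\delta_0$ and $h_0$ are small, then $(*)$ applies to $\pi_k,\pi_{k+1}$ and every value of $D\Phi_k$ on this ball. It also applies to averages of such values, and hence to differences of orbits.

Let $\Omega'$ be the intersection of $\Omega$ with a plane parallel to $E^c(\pi_0)$. The map $\Phi_{k-1}\circ\dots\circ\Phi_0$ is injective on $\Omega'$ and multiplies areas in this plane by at least $2^k$ at each point of $\Omega'$. This gives the bound on the derivative.

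All differences of points in the image of $\Omega'$ lie in $\mathcal K(\pi_k)$. So the image is a Lipschitz graph over a bounded subset of $E^c(\pi_k)$, and its area is at most $M$. By the area formula, $\Omega'$ has area at most $M2^{-k}$ for every $k$. Fubini's theorem finishes the proof.\qed
\end{proof}

The six steps combine to give our main result.

\begin{theorem}\label{thm:main}
Let $f$ satisfy (A). There are $\chi,\delta_0>0$ such that for every $\delta>0$ there is $h_0>0$ with the following property. For every compact $\mathcal P_0\subset\mathcal P(h_0)$ there is $\eps_0>0$, with $\eps_0=\infty$ if $f$ is quadratic, such that Adam (\ref{eq:adam}) with the hyperparameters (\ref{eq:par}), $(h,a,\lambda)\in\mathcal P_0$ and $0<\eps<\eps_0$ satisfies:
\begin{itemize}
\item[(a)] Every run is captured by the Lorenz attractor. For all large $t$,
\[
\dist(\xi_t,\Lambda)\le\delta,\qquad|\xi_{t+1}-\xi_t-hX(\xi_t)|\le\delta h,
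\]
and the component of $w_t-w_\star$ orthogonal to $e$ has length at most $\delta h\sqrt\eps/c$.
\item[(b)] For almost every initial state, $\limsup_t|\xi_t|\ge\delta_0$ and $w_t$ does not converge.
\item[(c)] The limiting map $\bar T$ has topological entropy at least $\chi h$ on a compact forward invariant set, which is the closure of a union of orbits as in (a).
\end{itemize}
If $n=1$, then in addition:
\begin{itemize}
\item[(d)] Every run has a positive Lyapunov exponent:
\[
\liminf_{t\to\infty}\frac1t\log\|\partial s_t/\partial s_0\|\ge\chi h .
\]
\item[(e)] For every sequence $(\xi_t^*)$ in $\R^3$, the initial states with $\limsup_t|\xi_t-\xi_t^*|<\delta_0$ form a null set. In particular no run is Lyapunov stable, and for almost every initial state the run approaches no cycle of any period.
\end{itemize}
The admissible $(\alpha,\beta_1,\beta_2,\eps)$ contain a non-empty open subset of $\R^4$.
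\end{theorem}

\begin{proof}
Take $\delta_0<1$ small enough for Lemmas~\ref{lem:null} and~\ref{lem:area}. We may assume $\delta\le\delta_0$. Choose $\delta'$ by Lemma~\ref{lem:trap}, then $h_0$ small enough for all lemmas, and then $\eps_0$ as in Step 3. For quadratic $f$, Step 3 is not needed.

Since $0\in\Lambda$, Lemmas~\ref{lem:capture}, \ref{lem:general} and~\ref{lem:trap} give (a). The first claim of (b) then follows from Lemma~\ref{lem:null}. If $w_t$ converges, then (\ref{eq:adam}) forces $s_t\to(0,0,w_\star)$ and hence $\xi_t\to0$, which gives the second claim. Part (c) is Lemma~\ref{lem:entropy}.

For (d), apply Lemma~\ref{lem:area} to a single point at a large time $t'$. The derivative of the first $t'$ steps is invertible, and the derivatives of single later steps are bounded. So the exponent is at least $\log2/(2N)\ge h\log2/(4\Theta)$, and we decrease $\chi$ if necessary.

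For (e), let $t'$ be large. Apply Lemma~\ref{lem:area} to the set of all $\xi_{t'}$ whose orbits stay within $\delta_0$ of both $\Lambda$ and $\xi_t^*$ for $t\ge t'$. By (a), the preimages of these null sets, taken over all large $t'$, cover the set in question. A Lyapunov stable run would be followed in this way from a set of initial states of positive measure, so there is none. Finally, a run that approaches a cycle satisfies $\limsup_t|\xi_t-\xi_t^*|<\delta_0$ for one of the countably many periodic sequences $(\xi_t^*)$ with rational entries.

The last assertion holds because (\ref{eq:par}) is a smooth change of parameters and $\mathcal P_0$ may be a closed ball.\qed
\end{proof}

\section{Consequences: Limit Cycles and Learning Rates}

For $f(w)=\frac12cw^2$, the 2-cycle studied in \cite{BW} is given by $u=0$, $S=0$ and $v=w^2$ in our normalization. As $h\to0$ it corresponds to the equilibria $(\pm\sqrt a,0,1)$ of (\ref{eq:SM}). These do not belong to $\Lambda$, because $0$ is the only equilibrium in the trapping region of \cite{CTZ}. So for the hyperparameters of Theorem~\ref{thm:main} with small $\delta$, this cycle exists, but no run with bias correction approaches it. By (d), any cycle that is approached by a run is unstable, whatever its period.

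For a given function, the learning rates in Theorem~\ref{thm:main} fill a narrow interval, since they exceed the bound (\ref{eq:bound}) by a factor of about $1+h^2/4$. A function with many different curvatures has many such intervals.

\begin{corollary}
There are $0<\beta_1<\beta_2<1$ with the following property. For all $\eps>0$ and $0<\alpha_1<\alpha_2$ there is a strongly convex quadratic function in dimension $n=O(1+\log(\alpha_2/\alpha_1))$ such that, for every $\alpha\in[\alpha_1,\alpha_2]$, every run of Adam has a positive Lyapunov exponent. For each such $\alpha$ and almost every initial state, the run approaches no cycle.
\end{corollary}

\begin{proof}
All scalar quadratic functions have the same normalization $f_0=\frac12w^2$. So there are $\beta_1,\beta_2$ and an open interval $J$ such that (d) and (e) hold for $\frac12cw^2$ whenever $\alpha c/\sqrt\eps\in J$. Choose a geometric progression $c_1,\dots,c_n$ for which the intervals $\sqrt\eps J/c_i$ cover $[\alpha_1,\alpha_2]$. On $f(w)=\frac12\sum_ic_iw_i^2$ the coordinates evolve independently, and for each $\alpha$ Theorem~\ref{thm:main} applies to one of them.\qed
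\end{proof}

\begin{remark}
The proof works for any $(a_\star,\lambda_\star)$ with (L1)--(L3) and $\lambda_\star>\frac32a_\star$. A Lorenz attractor is observed numerically at $(a,\lambda)=(0.45,0.9)$ \cite[Figure 1]{CTZ}. With $h=1/9$ this corresponds to the common setting $\beta_1=0.9$, $\beta_2=0.95$, and to $\alpha c/\sqrt\eps\approx38.12$. We expect a Lorenz attractor of Adam near these values, but have not proved it. The third experiment of \cite{BW}, which suggested this work, has $(h,a,\lambda)=(1,0.4,0.5)$ and is not covered by the theorem either.
\end{remark}

\section{Conclusion and Discussion}

On an open set of hyperparameters, the long-term behaviour of Adam on a generic strongly convex function is governed by a Lorenz attractor, for all initial states. On a quadratic function, gradient descent and the heavy ball method are linear and cannot behave in this way. The chaos comes from the optimizer itself: the amplitude of the period-2 oscillation, its rate of change and the second moment form the three variables of a Lorenz-type system. Bias correction, although it vanishes exponentially, has a lasting effect, because it sends every run into the attractor.

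The result has four limitations. First, $h_0$ is not explicit, and Theorem~\ref{thm:CTZ} places the ratio $(1-\beta_1)/(1-\beta_2)$ near $1.72$. The default pair $(0.9,0.999)$ is not covered. Second, we use $\sqrt{v+\eps}$ as in \cite{BW}. With $\sqrt v+\eps$, a formal rescaling leads to (\ref{eq:SM}) with $1-\sqrt z$ in place of $1-z$, for which we know no analogue of Theorem~\ref{thm:CTZ}. Third, (a) and (d) hold for every initial weight with $m_0=v_0=0$, but the null sets in (b) and (e) refer to the full initial state. We have not shown that they meet the subspace $m_0=v_0=0$ in null sets. Fourth, (d) and (e) are proved only for $n=1$, and thereby for separable functions. In general the variables $\eta$ contract at the rate $\lambda_\star/2<a_\star$, which is too slow for the cone argument of Step 6 near the minimum.

\end{document}
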